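# CertifiedCI: The Price of Verifying the Exclusion Condition for Machine-Learning-Generated Variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many empirical studies label a small sample of documents by hand, train a classifier on it, and use the classifier's output as a regressor in a much larger sample. The classifier's mistakes bias the regression, and two families of corrections are now in use.

The first family assumes an *exclusion condition*: prediction errors are unrelated to the regression error. It includes instrumental variable (IV) methods (Fong and Tyler, 2021; Yang et al., 2022), among them EnsembleIV (Burtch et al., 2023), and the corrections of Battaglia et al. (2024). These methods can approach the precision of the large sample. Their assumption can fail when documents have *peripheral features*, which affect the outcome other than through the labeled variable (Wei and Malik, 2022; Allon et al., 2023).

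The second family uses the labeled sample to measure how prediction errors relate to outcomes (Robins et al., 1994; Angelopoulos et al., 2023; Egami et al., 2023; Ji et al., 2025). These prediction-powered methods are robust to peripheral features. However, they average the outcome noise over the small sample, even when no peripheral feature exists.

Burtch et al. (2023) seek both advantages by running a diagnostic before relying on exclusion. They leave open how well inference can be done under different degrees of peripheral features. In this paper, we answer that question for a binary label determined by the document. We require a confidence interval to be valid *whatever* the peripheral features are, and we determine how short it can be when they are weak or absent. Suppose there are $n$ labeled and $N$ unlabeled observations, and the labeling rule lies in a class of VC dimension $d$.

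First, we find the optimal length over such classes, up to absolute constants, as a function of $n$, $N$, $d$, the effect size, and the strength of the peripheral features. One procedure, *CertifiedCI*, attains it without knowing the last two. For a small effect and no peripheral features, the fully labeled precision $N^{-1/2}$ is attainable exactly when
$$n\gtrsim\min\{\sqrt{dN},\ d^2\log d\}.$$
The required number of labels thus stops growing with $N$. By comparison, order $d$ labels suffice if exclusion is taken on trust, and prediction-powered inference needs order $\sqrt{dN}$.

Second, we show that the same price is paid, up to logarithms, by a linear classifier on standard Gaussian features.

Third, we show that the gain cannot be had efficiently. Under the standard assumption that learning parity with noise is hard, no valid polynomial-time interval for linear classifiers improves on the prediction-powered rate for small effects by more than a factor $d^{o(1)}$. This holds for any polynomial amount of unlabeled data. Exclusion can therefore be verifiable from the data and yet computationally infeasible to verify.

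Our work draws on several earlier ideas. Adaptation of confidence intervals is severely limited in many convex models (Cai and Low, 2004; Armstrong and Kolesár, 2018), and exogeneity pretests distort inference (Guggenberger, 2010). Our target is bilinear in two unknown functions, and we find substantial room to adapt. CertifiedCI trades worst-case bias against variance, as do Donoho (1994) and Hirshberg and Wager (2021). It ranges over all nearly correct models, as do Fisher et al. (2019). Certifying that outcomes are uncorrelated with a whole class is the refutation problem of Kothari and Livni (2018). We credit proof techniques where they are used.

## 2 CertifiedCI: Theory and Algorithm

This section sets up the problem, constructs the interval, and states its optimality. Table 1 collects the notation. The letters $c,C,d_0$ denote positive absolute constants, and we assume the usual measurability conditions on function classes.

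**Table 1: Glossary of Notation**

| Notation | Definition |
|---|---|
| $V,X,Y$ | Features, label in $\{-1,1\}$, and outcome in $[-1,1]$ |
| $n,N$ | Labeled and unlabeled sample sizes, $9\le n\le N$ |
| $\mathcal F$ | Known class of classifiers, of VC dimension at most $d$, where $d\ge1$ |
| $\widehat X=\hat f(V)$, $e=\widehat X-X$ | Prediction and prediction error |
| $b,\rho$ | Effect size and strength of peripheral features |
| $\mathbb P_\bullet$ | Average over the data partition $D_\bullet$ |
| $\operatorname{Log}x$ | $\ln(\mathrm e+x)$ |

### 2.1 The Peripheral Feature Problem

We observe $n$ independent copies of $(V,X,Y)$ and $N$ further independent copies of $(V,Y)$. As in the theory of Burtch et al. (2023, Appendix D), the label is a function $X=f(V)$, and the regression has no controls:
$$Y=X\beta+\varepsilon.$$
We suppose that $f\in\mathcal F$, and consider two conditions on the error term.

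- **Assumption I:** $E[X\varepsilon]=0$, that is, $\beta=E[XY]$.
- **Assumption II:** $E[\varepsilon\mid V]=0$.

Assumption I defines the target. All our lower bounds also hold under the stronger requirements of Burtch et al. that $E[\varepsilon\mid X]=0$ and that $E[\varepsilon^2\mid X]$ be constant. Assumption II says that there are no peripheral features. It gives exclusion for every classifier, and we do not impose it.

Let $\mathcal P$ contain all laws of $(V,X,Y)$ with $X=f(V)$ for some $f\in\mathcal F$. An interval $I$ is **honest** if it covers $\beta$ with probability at least $0.95$ under every law in $\mathcal P$.

For $|b|\le1$ and $0\le\rho\le1$, let $\mathcal P_{b,\rho}\subset\mathcal P$ contain the laws with
$$E\big[(E[Y\mid V]-bX)^2\big]\le\rho^2 .$$
Thus $\mathcal P_{b,0}$ is the model in which Assumption II holds and $\beta=b$. Every law in $\mathcal P$ belongs to $\mathcal P_{\beta,\rho}$ with $\rho^2=E[E[\varepsilon\mid V]^2]$. We study honest intervals through their worst expected length on $\mathcal P_{b,\rho}$.

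### 2.2 Unlabeled Data as a Check on Exclusion

For any classifier, $\beta=E[\widehat XY]-E[eY]$. The error $e$ is not observed on unlabeled data. However, it equals $\hat f-f'$ for some $f'\in\mathcal F$ close to $\hat f$. If none of these candidate errors is correlated with $Y$, then neither is the true error.

When some candidates are correlated with $Y$, we subtract a vector $G$ that absorbs the correlation, and we spend labels only on $G$. To do so, mix a labeled sample $D_{test}$ of size $m$ with unlabeled observations, in random order, to form $D_{pool}$. For $G$ indexed by the pool, define
$$\hat\beta_G=\mathbb P_{pool}[\widehat XY]-\mathbb P_{test}[eG],\qquad r_{f'}=(1-\hat ff')/2 .$$
Here $r_{f'}$ indicates disagreement between $\hat f$ and $f'$.

**Lemma 1.** *Suppose that $\hat f$ and $G$ depend only on data outside the pool and on the shuffled pairs $(V,Y)$ in it. Conditionally on these, $\hat\beta_G$ has mean*
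$$\mathbb P_{pool}[fY]+\mathbb P_{pool}[(\hat f-f)(Y-G)]$$
*and variance at most $4\,\mathbb P_{pool}[r_fG^2]/m$.*

The proof is in Appendix A. The choice $G=0$ gives the uncorrected regression, and $G=Y$ gives prediction-powered inference.

### 2.3 CertifiedCI Algorithm

Algorithm 1 builds a small ensemble, bounds the error rate of its best member, and chooses $G$ to make the interval as short as possible.

> **Algorithm 1: CertifiedCI**
>
> **Data:** Disjoint labeled samples $D_{train},D_{val},D_{test}$, each of size $m=\lfloor n/3\rfloor$, and unlabeled samples $D_1,D_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.
>
> 1. Fit a member of $\mathcal F$ without error to each third of $D_{train}$, and let $\hat f^{(1)}$ be their majority vote. Let $\hat f^{(2)}$ maximize and $\hat f^{(3)}$ minimize $\mathbb P_1[f'Y]$ over $f'\in\mathcal F$.
> 2. Let $\hat f$ be the one of these three with the smallest error rate $\hat p$ on $D_{val}$. Set $u=4\hat p+105/m$.
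> 3. Shuffle $D_2\cup D_{test}$ into $D_{pool}$, of size $M$. Set $\widehat{\mathcal F}=\{f'\in\mathcal F:\mathbb P_{pool}[r_{f'}]\le u\}$.
> 4. Choose $G\in[-1,1]^M$ to minimize
> $$R(G)=\sup_{f'\in\widehat{\mathcal F}}\Big\{\big|\mathbb P_{pool}[(\hat f-f')(Y-G)]\big|+12\sqrt{\mathbb P_{pool}[r_{f'}G^2]/m}\Big\},$$
> where an empty supremum is zero.
>
> **Output:** $I=\hat\beta_G\pm\big(R(G)+4/\sqrt M\big)$.

### 2.4 The Optimal Length

Define
$$\delta=\frac1n+\min\Big\{1,\ \frac dn,\ \frac{\rho^2}{b^2}+\frac d{Nb^2}\operatorname{Log}\frac{Nb^2}d\Big\},\tag{1}$$
omitting the last entry when $b=0$. Define $\ell>0$ by
$$\ell^2=\frac1N+\min\Big\{\frac\delta n,\ \ \frac{b^2}{n^2}+\frac{\rho^2}n+\frac{d\,\delta\operatorname{Log}(1/\delta)}N\Big\}.\tag{2}$$

**Theorem 1.**

*(a) For every class $\mathcal F$ of VC dimension at most $d$, CertifiedCI is honest. Simultaneously for all $b$ and $\rho$,*
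$$\sup_{\mathcal P_{b,\rho}}E|I|\le C\ell .$$

*(b) For every $d\ge d_0$ there is a class of VC dimension at most $d$ with the following property. For all $n,N,\rho$ and $|b|\le1/4$, every honest interval satisfies*
$$\sup_{\mathcal P_{b,\rho}}E|I|\ge c\ell .$$

The two parts are proved in Appendices A and B. The quantity $\delta$ is the order of the error rate that can be achieved and certified, using both labels and outcomes for training. The first entry of the minimum in (2) is the cost of measuring $E[eY]$ with labels. The second is the cost of checking exclusion with unlabeled data. Part (b) applies even to an interval designed for one known pair $(b,\rho)$, so adapting to that pair costs only a constant factor.

**Corollary 1.** *Let $d\le n\le N$. Then $\ell=O(N^{-1/2})$ if and only if*

- *$n\gtrsim\min\{\sqrt{dN},\,d^2\operatorname{Log}d\}$, when $\rho=0$ and $b^2\le n/N$;*
- *$n\gtrsim\sqrt{dN}$, when $\rho$ is bounded away from zero.*

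Indeed, $\delta\asymp d/n$ in both cases. In the first,
$$\ell^2\asymp\frac1N+\min\Big\{\frac d{n^2},\ \frac{d^2\operatorname{Log}(n/d)}{nN}\Big\},\tag{3}$$
and in the second $\ell^2\asymp 1/N+d/n^2$.

## 3 Benchmarking and Robustness

### 3.1 Benchmarking with Other Correction Approaches

Consider a small effect, $b^2\le n/N$, and a classifier with error rate $p\asymp d/n$, where $p\le1/4$. Under Assumption II, $E[\widehat XY]=\beta(1-2p)$. The resulting IV ratio has error of order $N^{-1/2}+|b|\sqrt{p/n}\asymp N^{-1/2}$. Prediction-powered inference has error of order $N^{-1/2}+\sqrt{p/n}$. Table 2 compares these with Theorem 1.

**Table 2: Orders of Magnitude for Small Effects without Peripheral Features**

| Approach | Honest | Length | Labels giving length $N^{-1/2}$ |
|---|---|---|---|
| IV | No | $N^{-1/2}$ | $d$ |
| Prediction-powered | Yes | $N^{-1/2}+\sqrt d/n$ | $\sqrt{dN}$ |
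| CertifiedCI | Yes | $\ell$ in (3) | $\min\{\sqrt{dN},\,d^2\operatorname{Log}d\}$ |

By (3), an honest interval starts to benefit from exclusion once $N$ exceeds $nd\operatorname{Log}(n/d)$ in order.

### 3.2 Linear Classifiers

The class in Theorem 1(b) is chosen to make the logarithms sharp. Up to logarithms, it can be replaced by the linear classifiers $v\mapsto\operatorname{sign}(\theta^\top v)$ on $\mathbb R^d$, which are routinely fitted to text embeddings.

**Theorem 2.** *Let $d\ge d_0$ and $|b|\le1/4$. Every honest interval for linear classifiers satisfies*
$$\sup_{\mathcal P_{b,\rho}}E|I|\ge\frac{c\,\ell}{\operatorname{Log}(n)\sqrt{\operatorname{Log}d}} .$$
*For $\rho=0$, this holds even if $V$ is known to be standard Gaussian.*

The proof is in Appendix B. Algorithm 1 searches over $\mathcal F$, which can take exponential time. To ask whether an efficient substitute exists, we use a standard hardness assumption (Blum et al., 1993). Write $\chi_S(z)=\prod_{i\in S}z_i$.

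- **Assumption LPN:** Draw $S\subseteq\{1,\dots,k\}$ uniformly. A sample is a uniform $z\in\{-1,1\}^k$ together with a sign $y$ of conditional mean $\chi_S(z)/2$. No polynomial-size circuit family distinguishes polynomially many such samples from samples with independent fair signs $y$, with inverse-polynomial advantage for infinitely many $k$.

**Theorem 3.** *Suppose Assumption LPN holds, and fix $A\ge1$ and $0<\eta<1$. Let $n,N,b$ depend on $d$, with $d\le n\le N\le d^A$ and $|b|\le\min\{1/4,\sqrt{n/N}\}$. Every polynomial-time honest interval for linear classifiers satisfies, for all large $d$,*
$$\sup_{\mathcal P_{b,0}}E|I|\ge d^{1/2-\eta}/n .$$

The proof, in Appendix C, uses features in $\{-1,0,1\}^d$ and binary outcomes.

Together with the unavoidable term $N^{-1/2}$, this bound is tight up to $d^\eta$. In Algorithm 1, use only $\hat f^{(1)}$, take $G=Y$, and replace $R(Y)$ by its upper bound $12\sqrt{u/m}$. This requires three linear programs and gives expected length $O(N^{-1/2}+\sqrt d/n)$.

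The gap can be large. For $n=d^3$ and $N=d^{10}$, the optimal length is of order $d^{-5}$, while the optimal polynomial-time length is $d^{-5/2+o(1)}$.

### 3.3 Diagnostic Procedures

The same constructions limit every rule that first tests exclusion and then reports an estimate. This includes the permutation diagnostic of Burtch et al. (2023), and any test that also uses the unlabeled data.

**Corollary 2.** *Take the setting of Theorem 1(b) with $\rho=0$, and let $s=c\ell$. Suppose that, under every law in $\mathcal P_{b,0}$, with probability at least $0.9$ a diagnostic passes and an estimate lies within $s$ of $\beta$. Then under some law in $\mathcal P$, with probability at least $0.4$, the diagnostic passes and the estimate misses $\beta$ by at least $s$.*

*In the setting of Theorem 3, the same holds for polynomial-time procedures and large $d$, with $s=d^{1/2-\eta}/n$.*

Whenever $s$ is much larger than the IV standard error, a passed diagnostic therefore cannot justify that standard error.

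## 4 Discussion

Exclusion for a machine-learning-generated variable need not be taken on trust. With enough unlabeled data it can be verified, and equation (2) gives the optimal precision at every degree of violation. For small effects, verification can raise the label requirement from about $d$ to about $d^2$. Requiring polynomial time raises it to about $\sqrt{dN}$, which removes essentially all of the benefit.

These results have limits. The gain rests on knowing a class that contains the labeling rule. The lower bounds are worst-case statements, and the constants in Algorithm 1 were chosen for a short proof. A remark in Appendix A extends the interval to noisy annotators, without a claim of optimality. Sharp rates with noisy labels, control variables, or actively chosen labels remain open.

## Appendix A: Statistical Properties of CertifiedCI

Write $g(V)=E[Y\mid V]$, $h=g-bf$ and $\xi=Y-g$. Let $\phi(u)=u\operatorname{Log}(1/u)$. This function is increasing and concave, and $\phi(su)\le s\phi(u)$ for $s\ge1$.

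Put $x=Nb^2/d$, $u_0=\operatorname{Log}(x)/x$, and
$$\delta_1=\min\{1,d/n,u_0\},\qquad\delta_2=\min\{1,d/n,\rho^2/b^2\},\qquad\delta_3=1/n,$$
where $u_0=\rho^2/b^2=\infty$ if $b=0$. Then $\max_i\delta_i\le\delta\le\sum_i\delta_i$. For $b\ne0$ we have $x\delta_1\le\operatorname{Log}x$ and $\operatorname{Log}(1/\delta_1)\ge\operatorname{Log}(x/\operatorname{Log}x)\ge c\operatorname{Log}x$. Hence, for all $b$,
$$Nb^2\delta_1\le Cd\operatorname{Log}(1/\delta_1).\tag{4}$$

We use three published facts. Here $\mathbb P$ denotes an average over $K$ observations.

- **(F1)** The majority vote of three consistent members of $\mathcal F$, fitted by the same rule to independent noiseless samples of size $K$, has expected error at most $Cd/K$ (Aden-Ali et al., 2024).
- **(F2)** Fix the features and a sign-valued function $f^\circ$. Let the $\xi_i\in[-2,2]$ be independent and centered, and set
$$Z(u)=\sup\{|\mathbb P[(f'-f^\circ)\xi]|:f'\in\mathcal F,\ \mathbb P(f'\ne f^\circ)\le u\}.$$
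Then $(EZ(u)^4)^{1/4}\le C\sqrt{d\phi(u)/K}$. This is the chaining inequality with the VC covering bound (van der Vaart and Wellner, 1996, Theorems 2.2.4 and 2.6.7).
- **(F3)** For independent, identically distributed features,
$$E\sup_{f'\in\mathcal F}\big(P(f'\ne f)-2\,\mathbb P(f'\ne f)\big)\le C(d/K)\operatorname{Log}(K/d).$$
This follows by integrating the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) and applying Sauer's lemma.

**Proof of Lemma 1.** Under the stated conditioning, the positions of $D_{test}$ form a uniformly random $m$-subset of the pool. At position $i$, the variable $e_iG_i$ has mean $(\hat f-f)(V_i)G_i$ and second moment $4r_f(V_i)G_i^2$. Distinct draws without replacement have nonpositive covariance. Both claims follow. ∎

**Proof of Theorem 1(a).**

*Step 1: Coverage.* Let $p_j$ be the population error of $\hat f^{(j)}$, and let $\hat p_j$ be its validation error. The event $p_j>2\hat p_j+50/m$ requires both $mp_j>50$ and $\hat p_j<p_j/2$. By Chernoff's bound, it has probability at most $\exp(-50/8)$.

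Let $p$ be the population error of $\hat f$. The pool is independent of $\hat f$, and $r_f\in[0,1]$ has mean $p$. Therefore $E[\exp(r_f)\mid\hat f]\le\exp(2p)$. Markov's inequality gives $\mathbb P_{pool}[r_f]\le2p+5/M$ except with probability $\exp(-5)$. Since $M\ge m$, we have $f\in\widehat{\mathcal F}$ outside these exceptional events.

Hoeffding's inequality gives $|\mathbb P_{pool}[fY]-\beta|\le4/\sqrt M$ except with probability $2\exp(-8)$. By Lemma 1 and Chebyshev's inequality, $\hat\beta_G$ is within $12\sqrt{\mathbb P_{pool}[r_fG^2]/m}$ of its conditional mean except with probability $1/36$.

When all these statements hold, $\beta\in I$. The total failure probability is at most
$$3\exp(-50/8)+\exp(-5)+2\exp(-8)+1/36<0.05.$$

*Step 2: The radius satisfies $Eu\le C\delta$.* We have $E\hat p\le\min_jEp_j\le1$, and (F1) gives $Ep_1\le Cd/n$. This suffices if $b=0$. Suppose $b>0$; for $b<0$ the same argument applies to $\hat f^{(3)}$. We use localization in the manner of Massart and Nédélec (2006).

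Let $\tilde p=\mathbb P_1(\hat f^{(2)}\ne f)$, and define $Z$ on $D_1$ with $f^\circ=f$. Since $Y=bf+h+\xi$,
$$0\le\mathbb P_1[(\hat f^{(2)}-f)Y]\le-2b\tilde p+2\sqrt{\tilde p\,\mathbb P_1[h^2]}+Z(\tilde p)\le-b\tilde p+\frac{\mathbb P_1[h^2]}b+Z(\tilde p).$$
So either $\tilde p\le2\mathbb P_1[h^2]/b^2$ or $b\tilde p\le2Z(\tilde p)$.

For $j\ge1$, (F2) bounds the probability that the second alternative holds with $2^{j-1}u_0<\tilde p\le2^ju_0$ by
$$P\big(Z(2^ju_0)\ge b2^{j-2}u_0\big)\le C\Big(\frac{\phi(2^ju_0)}{x\,4^ju_0^2}\Big)^2\le C4^{-j}.$$
The last inequality uses $\operatorname{Log}(1/u_0)\le\operatorname{Log}x=xu_0$. Summing over $j$ gives $E\tilde p\le2\rho^2/b^2+Cu_0$.

The function $\operatorname{Log}(y)/y$ decreases, and $x\le N/d$. Thus (F3) gives $Ep_2\le C(\rho^2/b^2+u_0)$, which completes this step.

*Step 3: Length.* The choice $G=Y$ gives $R(Y)\le12\sqrt{u/m}$. Hence $ER(Y)\le C\sqrt{\delta/n}$.

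The vector $G_i=g(V_i)$ is also feasible. Its bias term is $Z(u)$ on the pool, with $f^\circ=\hat f$. The pair $(\hat f,u)$ is independent of the pool, so (F2) applies conditionally. Moreover, for $f'\in\widehat{\mathcal F}$,
$$\mathbb P_{pool}[r_{f'}g^2]\le2b^2u+2\,\mathbb P_{pool}[h^2].$$
Step 2, Jensen's inequality and $M\ge N/2$ now give
$$(ER(g))^2\le C\Big(\frac{d\phi(\delta)}N+\frac{b^2\delta+\rho^2}n\Big).$$
Finally, by $\delta_1/n\le n^{-2}+\delta_1^2$ and (4),
$$\frac{b^2\delta}n\le\frac{2b^2}{n^2}+\frac{\rho^2}n+b^2\delta_1^2\le\frac{2b^2}{n^2}+\frac{\rho^2}n+\frac{Cd\phi(\delta)}N .$$
The minimizing $G$ does at least as well as both choices, so $E|I|\le C\ell$. ∎

**Remark.** Lemma 1 and Step 1 use only $E[X\mid V,Y]=f(V)$ with $f\in\mathcal F$. Coverage therefore extends to a noisy annotator who sees only the document. In that case $\mathcal F$ is a $[-1,1]$-valued class, and the ensemble may consist of any three sign-valued classifiers fitted on $D_{train}\cup D_1$.

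## Appendix B: Statistical Lower Bounds

Changing the sign of $Y$, we may assume $b\ge0$. All outcomes below are signs, so they are specified by their conditional means. Two signs with means $y$ and $y'$, where $|y'|\le1/2$, have Kullback–Leibler divergence
$$\mathrm{KL}\le\tfrac43(y-y')^2.\tag{5}$$

Each construction can be symmetrized by multiplying $(X,Y)$ by a fair sign that is recorded in $V$. For linear classifiers, multiply $(V,X,Y)$ by the sign instead. This adds no information and preserves $\beta$, $\rho$ and the VC dimension. It makes $E[\varepsilon\mid X]=0$ and $E[\varepsilon^2\mid X]=1-\beta^2$, as claimed in Section 2.1.

**Lemma 2.** *Let $Q$ be a mixture of data distributions from $\mathcal P_{b,\rho}$ with a common coefficient $\beta_0$. Let $Q'$ be a mixture from $\mathcal P$ whose coefficients are all at distance at least $\Delta$ from $\beta_0$. If $\mathrm{TV}(Q,Q')\le1/2$, then every honest interval has $E_Q|I|\ge0.4\Delta$.*

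*Proof.* The event that $I$ contains a point at distance at least $\Delta$ from $\beta_0$ has $Q'$-probability at least $0.95$. Its $Q$-probability is therefore at least $0.45$. Also $Q(\beta_0\in I)\ge0.95$. ∎

The next lemma is the main step. It pairs each labeling rule $f_w$ with its own peripheral feature $g_w$. The features are nearly orthogonal, so detecting one essentially requires identifying $w$, even after the labels have revealed part of $w$.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Fix a law of $V$, a rule $f_0\in\mathcal F$, and numbers $\tau,\kappa>0$. Let $\mathcal W$ be a finite set with $H=\ln|\mathcal W|\ge1/c_0$. For $w\in\mathcal W$, let $f_w\in\mathcal F$ and $|g_w|\le1$ satisfy:*

- *(H1) $P(f_w\ne f_0)$ is the same for all $w$ and is at most $\tau$. Also $Eg_w^2\le\tau$ and $E[f_wg_w]\ge\kappa\tau$.*
- *(H2) $E[g_wg_{w'}]\le\tau/H$ for $w\ne w'$.*
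- *(H3) For $w$ uniform and independent of $V$, the conditional entropy of $f_w(V)$ given $V$ is at most $c_0H/n$.*

*Suppose that $0\le b\le1/4$ and that one of the following holds: (i) $Nb^2\tau\le c_0H$; (ii) $4b^2\tau\le\rho^2$; (iii) $n\tau\le c_0$. Then Lemma 2 applies with*
$$\Delta=\kappa\sqrt{c_0\,\tau\min\{\tau,\,1/n,\,H/N\}}.$$

*Proof.* Take $c_0\le1/16$, and define $a>0$ by $a^2=c_0\min\{1,1/(n\tau),H/(N\tau)\}$. Then $\Delta=a\kappa\tau$. Put $t_w=f_w$ in case (i), and $t_w=f_0$ otherwise.

Let $Q_a$ be the data distribution when $w$ is uniform, $X=f_w(V)$, and $E[Y\mid V]=bt_w-ag_w$. Define $Q_0$ likewise, with $0$ in place of $a$. The components of $Q_0$ share the coefficient $bE[f_wt_w]\le b$. Those of $Q_a$ have coefficients smaller by at least $\Delta$. We show that $\mathrm{TV}(Q_0,Q_a)\le1/4$.

First remove the term $ag_w$ from the labeled outcomes. By (5) and Pinsker's inequality, this changes $Q_a$ by at most $\sqrt{c_0}$ in total variation.

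Next, generate each unlabeled observation by a fair choice between two types. Type 1 has outcome mean $2bt_w$, and type 2 has outcome mean $-2ag_w$. It suffices to compare the larger experiments that reveal both of the following:

- $D$, the labeled sample together with $N$ observations of type 1;
- $T$, a sample of $N$ observations of type 2.

These are independent given $w$, and the law of $(w,D)$ does not depend on $a$.

We bound the mutual information between $w$ and $D$ by summing over observations. The labels contribute at most $c_0H$, by (H3). The labeled outcomes add nothing, because their law given $(V,X)$ does not involve $w$. Type 1 observations matter only in case (i). There, comparison with the outcome mean $2bf_0$ and (5) bound their contribution by $\frac{64}3Nb^2\tau\le22c_0H$. The total is at most $23c_0H$.

Let $\pi$ be the posterior of $w$ given $D$, and let $\mathcal B=\{w':\pi(w')>\exp(-H/2)\}$. This set has at most $\exp(H/2)$ elements. A uniform index independent of $D$ therefore belongs to it with probability at most $\exp(-H/2)$. The data-processing inequality gives
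$$P(w\in\mathcal B)\le\frac{23c_0H+\ln2}{H/2}\le48c_0 .$$

The likelihood ratio of $T$ relative to $a=0$ is $L_w=\prod_{i\le N}(1-2aY_ig_w(V_i))$. It satisfies
$$E_0[L_wL_{w'}]=\big(1+4a^2E[g_wg_{w'}]\big)^N .$$
This is at most $\exp(4c_0H)$ when $w=w'$, and at most $\exp(4c_0)$ otherwise. Consequently, for every $D$,
$$E_0\Big[\Big(\sum_{w\notin\mathcal B}\pi(w)(L_w-1)\Big)^2\,\Big|\,D\Big]\le\zeta:=\exp(-H/2+4c_0H)+\exp(4c_0)-1 .$$
The terms with $w\in\mathcal B$ contribute at most $P(w\in\mathcal B)$ to total variation. Hence
$$\mathrm{TV}(Q_0,Q_a)\le\sqrt{c_0}+48c_0+\sqrt\zeta/2 .$$
Since $H\ge1/c_0$, this is at most $1/4$ for sufficiently small $c_0$.

In cases (i) and (ii), $Q_0$ is a mixture from $\mathcal P_{b,\rho}$, and we take $Q=Q_0$. In case (iii), take for $Q$ the law with $X=f_0(V)$ and outcome mean $bf_0$. It has coefficient $b$ and is within $n\tau\le1/4$ of $Q_0$. In all cases take $Q'=Q_a$. ∎

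**Proof of Theorem 1(b).** Let the feature space be the disjoint union, over primes $q$, of $\mathbb F_q^d\times\mathbb F_q$. For $w\in\mathbb F_q^d$, let $A_w=\{(z,w^\top z):z\in\mathbb F_q^d\}$ and $f_w=1-2\cdot\mathbf 1_{A_w}$. The class consists of these functions and an additional rule $f_0\equiv1$.

A shattered set of at least two points lies in one subspace $A_w$. It is also linearly independent, since a subspace containing some points contains their span. So the VC dimension is at most $d$. For $q=2$, the $d$ points $(z,1)$ with $z$ a standard basis vector are shattered.

By (2), it suffices to prove a lower bound of the order of each of
$$\ell_1=\frac1{\sqrt N},\quad\ell_2=\frac bn,\quad\ell_3=\sqrt{\frac{\min\{\delta,\rho^2\}}n},\quad\ell_4=\sqrt{\min\Big\{\frac\delta n,\frac{d\phi(\delta)}N\Big\}}.$$

*The term $\ell_1$.* Fix a rule $f$, and compare the outcome means $bf$ and $(b+1/(4\sqrt N))f$. By (5), the divergence of the whole sample is at most $1/6$, so Lemma 2 applies.

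*The terms $\ell_2$ and $\ell_3$.* Take shattered points $v_0,\dots,v_{d-1}$. Give each of $v_1,\dots,v_k$ mass $1/(10n)$. Put the remaining mass on $v_0$, with label $1$ and outcome mean $b$.

First let $k=1$, with outcome mean $b+\min\{1/2,\rho\sqrt n\}$ at $v_1$. If $v_1$ has label $1$, the law is in $\mathcal P_{b,\rho}$. Reversing that label changes the data distribution by at most $1/10$ in total variation. It changes $\beta$ by $(b+\min\{1/2,\rho\sqrt n\})/(5n)$. Lemma 2 gives $\ell_2$, and also gives $\ell_3$ when $n\rho^2<1$.

If $n\rho^2\ge1$, let $k=\min\{d-1,\lfloor n\rho^2\rfloor\}$. At $v_1,\dots,v_k$, set $Y=1$ and draw the labels as independent fair signs. Every resulting law is in $\mathcal P_{b,\rho}$. By Markov's inequality, with probability at least $0.8$ the labeled sample misses $k'\ge k/2$ of these points.

Given the data, $10n\beta$ is a known number plus a sum of $k'$ fair signs. The values of that sum are two apart, and each has probability at most $\min\{1/2,1/\sqrt{k'}\}$. An interval shorter than $\sqrt{k'}/2$ thus contains the sum with probability at most $1/2$. Honesty forces
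$$P\big(|I|\ge\sqrt{k/2}/(20n)\big)\ge0.95-0.2-0.5=0.25 .$$
Since $n\delta\le d+1$, we have $\sqrt k/n\ge c\ell_3$, as required.

*The term $\ell_4$.* Let $\delta_*=\max_i\delta_i$, so that $\delta/3\le\delta_*\le\min\{1,d/n\}$. For a small absolute constant $c_1\le1/4$, Bertrand's postulate provides a prime $q$ with $\tau:=1/q\in[c_1\delta_*/2,\,c_1\delta_*]$.

Take $V$ uniform on $\mathbb F_q^d\times\mathbb F_q$, and put $\mathcal W=\mathbb F_q^d$ and $g_w=\tau-\mathbf 1_{A_w}$. Then $H=d\ln q\ge d\operatorname{Log}(1/\delta_*)$, which exceeds $1/c_0$ for $d\ge d_0$.

The events $A_w$ have probability $\tau$ and are pairwise independent. So the $g_w$ are orthogonal, $Eg_w^2\le\tau$, and $E[f_wg_w]=2\tau(1-\tau)\ge\tau$. This verifies (H1) and (H2) with $\kappa=1$. A label has entropy at most $\tau(1+\ln q)\le3c_1H/n$, which verifies (H3) for small $c_1$.

If $\delta_*=\delta_1$, inequality (4) gives case (i) for small $c_1$. If $\delta_*=\delta_2$, case (ii) holds. If $\delta_*=\delta_3$, case (iii) holds. Since $\tau\asymp\delta\ge1/n$, Lemma 3 gives $\Delta\ge c\ell_4$. ∎

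**Proof of Theorem 2.** Linear classifiers shatter $d$ points, so the bounds for $\ell_1,\ell_2,\ell_3$ carry over. When $\rho=0$, we have $\ell_3=0$, and the other two bounds hold with Gaussian features. The argument for $\ell_1$ is unchanged. For $\ell_2$, keep the outcome mean $bf$ and replace $f$ by a linear rule that disagrees with it with probability $1/(10n)$.

For $\ell_4$ we use periodic functions of a hidden direction. Such functions also appear in hardness proofs for agnostic learning (Diakonikolas et al., 2023). Here we confine them to a thin band around the decision boundary.

Write $V=(V_0,U)\sim N(0,I_d)$, with $V_0$ scalar. Choose a set $\mathcal W$ of unit vectors in $\mathbb R^{d-1}$ with $|w^\top w'|\le1/2$ for $w\ne w'$ and $cd\le H\le d$. Greedy selection gives one, because each chosen vector excludes at most a fraction $2\exp(-(d-1)/8)$ of the sphere. For $\tau\le1$ and $t=\max\{10,\sqrt{2\ln d}\}$, define
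$$f_0=\operatorname{sign}V_0,\qquad f_w=\operatorname{sign}(V_0/\tau+w^\top U),$$
$$g_w=\mathbf 1\{|V_0|\le\tau\}\,\sin\big(t(V_0/\tau+w^\top U)\big).$$

We have $P(f_w\ne f_0)=\arctan(\tau)/\pi\le\tau$ and $0.48\tau\le P(|V_0|\le\tau)\le\tau$. In particular, $Eg_w^2\le\tau$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $V_0=\tau z$ with $|z|\le1$, the variable $|z+w^\top U|$ has density $\psi(s)=\varphi(s-z)+\varphi(s+z)$. Two integrations by parts give
$$E[f_wg_w\mid V_0]=\int_0^\infty\sin(ts)\psi(s)\,ds\ge\frac{\psi(0)}t-\frac1{t^2}\int_0^\infty|\psi''|\ge\frac{0.48}t-\frac2{t^2}\ge\frac{0.28}t .$$
So (H1) holds with $\kappa=c/\sqrt{\operatorname{Log}d}$.

For $w\ne w'$ we have $\|w\pm w'\|\ge1$. The product formula for sines and the Gaussian characteristic function give
$$E[g_wg_{w'}]\le\tau\exp(-t^2/2)\le\tau/d\le\tau/H ,$$
which is (H2).

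Let $h_2$ denote binary entropy. The entropy of $f_w(V)$ given $V$ is at most its entropy given $V_0$. The latter is
$$Eh_2(\Phi(V_0/\tau))\le\tau\int h_2(\Phi(z))\,dz=C\tau .$$

Now take $\tau=c_1\max\{\min(1,d/n,1/x),\,\delta_2,\,\delta_3\}$. For small $c_1$, (H3) holds, and so does one of (i)–(iii).

We also have $\delta\le C\tau\operatorname{Log}n$. If $x\le n^2$, this follows from $\operatorname{Log}x\le2\operatorname{Log}n$. Otherwise it follows from $\delta_1\le C/n$. Finally, $\operatorname{Log}(1/\delta)\le\operatorname{Log}n$. Lemma 3 therefore gives $\Delta\ge c\kappa\ell_4/\operatorname{Log}n$. ∎

## Appendix C: The Computational Lower Bound

Following Kalai et al. (2008), we use the correlation between majority and parity. The labels leak information about the parity's secret. We handle this by making labels rare within each block of features, and by the double-run technique of Barak et al. (2011).

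Let $k=\lceil d^{\eta/2}\rceil$ and $B=\lfloor(d-1)/k\rfloor$. Set aside one coordinate and $B$ disjoint blocks of $k$ coordinates. For each block, with probability $1/n$, let $V$ be a uniform sign vector $z$ on that block and zero elsewhere. With the remaining probability, let $V$ be a fair sign on the reserved coordinate and zero elsewhere.

For each block $j$, independently draw a uniform subset $S_j$ of odd size. The majority of $2r+1$ signs has correlation $\pm\binom{2r}r4^{-r}$ with their product. When $2r+1\le k$, its magnitude is at least $1/\sqrt{2k}$.

Define $f$ on block $j$ as plus or minus the majority over $S_j$, with the sign that makes this correlation positive. On the reserved coordinate, let $f$ be the sign of that coordinate. Then $f$ is a single linear classifier. Let $g=\chi_{S_j}(z)$ on block $j$, and $g=0$ on the reserved coordinate.

Set $a=1/(8\sqrt B)$. Let $Q$ and $Q'$ be the mixtures over the secrets with outcome means $bf$ and $bf+ag$, respectively. Then $Q$ is a mixture from $\mathcal P_{b,0}$. Every component of $Q'$ has $\beta\ge b+\Delta$, where, for large $d$,
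$$\Delta=\frac{aB}{n\sqrt{2k}}\ge\frac{c\sqrt d}{kn}\ge\frac{20\,d^{1/2-\eta}}n .\tag{6}$$

**Lemma 4.** *Under Assumption LPN, the acceptance probabilities of any polynomial-size test under $Q$ and $Q'$ differ by less than $1/2$ for all large $d$.*

*Proof.* Suppose the gap is at least $1/2$ for infinitely many $d$. Complementing the test if necessary, assume that it accepts more often under $Q'$.

Remove $ag$ from the labeled outcomes of $Q'$. By (5), the divergence is at most $\frac43a^2B=1/48$, so a gap of at least $1/3$ remains. Split the unlabeled observations by fair coins into type 1, with outcome mean $2bf$, and type 2, with outcome mean $2ag$.

Define hybrid $j$ by keeping the type 2 means in blocks $1,\dots,j$ and setting the other type 2 means to zero. Hybrid $0$ is $Q$, and hybrid $B$ is the modified $Q'$. For uniform $j\in\{1,\dots,B\}$, the average gap between hybrids $j$ and $j-1$ is at least $1/(3B)$.

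We now build an LPN distinguisher. Given a sample $(z,y)$ in dimension $k-1$ and a fresh fair sign $\sigma$, form $((\sigma z,\sigma),\sigma y)$. This yields samples in dimension $k$ whose secret $S$ is a uniform subset of odd size. Keep each outcome with probability $4a$, and otherwise replace it by a fair sign. LPN samples then become type 2 observations in block $j$ of hybrid $j$, with $S_j=S$. Pure-noise samples become the corresponding observations of hybrid $j-1$.

Let $\omega$ collect the randomness that can be generated without $S$. It includes $j$, the other secrets, all block and type assignments, and all data outside block $j$. It also includes the labeled and type 1 features in block $j$.

Let $\nu$ be the vector of labels and type 1 outcomes in block $j$. The labeled outcomes can be generated from the labels. Thus $\omega$, $\nu$ and a batch of type 2 observations suffice to run the test.

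Guess $\nu$ uniformly at random. Let $\Lambda$ be the likelihood ratio of its true law, given $(\omega,S)$, relative to this guess. Block $j$ contains $K\sim\mathrm{Bin}(n,1/n)$ labeled observations and, independently, $K'\sim\mathrm{Bin}(N,1/(2n))$ type 1 observations. Hence
$$E\Lambda^2=E\big[2^K(1+4b^2)^{K'}\big]\le\exp(1+2Nb^2/n)\le\mathrm e^3 .$$

Let $\Gamma(\omega,\nu,S)$ be the conditional acceptance probability with an LPN batch, minus that with a pure-noise batch. The hybrid bound says that $E[\Lambda\Gamma]\ge1/(3B)$. By the Cauchy–Schwarz inequality,
$$E\Gamma^2\ge1/(9\mathrm e^3B^2).$$

The distinguisher draws $(\omega,\nu)$ once. It runs the test on two fresh batches of its input, obtaining $T_1,T_2\in\{0,1\}$. It also runs the test on two pure-noise batches of its own, obtaining $T_3,T_4$. It accepts with probability
$$\tfrac12+\tfrac12(T_1-T_3)(T_2-T_4).$$
The four runs are independent given $(\omega,\nu,S)$. The product therefore has mean $E\Gamma^2$ on LPN input and mean zero on pure-noise input.

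The advantage is at least $1/(18\mathrm e^3B^2)$. Both its inverse and the circuit size are polynomial in $k$. Implementing the sampling probabilities with polynomially many bits introduces only exponentially small error. This contradicts Assumption LPN. ∎

**Proof of Theorem 3.** Suppose the bound fails for infinitely many $d$. By (6), $E_Q|I|\le\Delta/20$ for the large ones among them. Fix a rational threshold of polynomial bit length between $b+\Delta/2$ and $b+\Delta$. Accept when the upper endpoint of $I$ reaches this threshold.

Under $Q'$, honesty gives acceptance probability at least $0.95$. Under $Q$, acceptance requires $b\notin I$ or $|I|\ge\Delta/2$, which has probability at most $0.05+0.1$. This contradicts Lemma 4. ∎

**Proof of Corollary 2.** When $\rho=0$, the term $\ell_3$ vanishes. Each of $\ell_1,\ell_2,\ell_4$ was obtained from mixtures $Q,Q'$ as in Lemma 2, with $\beta_0=b$. Take the pair for the largest term, and choose $c$ so that $\Delta\ge2s$.

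The event that the diagnostic passes and the estimate lies within $s$ of $b$ has $Q$-probability at least $0.9$. Its $Q'$-probability is therefore at least $0.4$. On this event, the estimate is at distance at least $s$ from the coefficient of every component of $Q'$. Some component thus has the stated property.

For polynomial-time procedures, use the mixtures of Lemma 4 instead. Enlarge $[b-s,b+s]$ to an interval with rational endpoints inside $[b-2s,b+2s]$, so that the event can be tested efficiently. Since $\Delta\ge20s$ by (6), the same conclusion follows. ∎
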